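\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{On the Limitations of Random Features\\ under Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yehudai and Shamir showed that, for Gaussian inputs in $\reals^d$, random features need exponential size to approximate a ReLU neuron with weights of norm $d^3$ and a suitable bias. Later work removed the restriction on the coefficients, and gave an exact spectral analysis for inputs that are uniform on the sphere. In this paper we treat every input distribution with a finite second moment. We bound the error of the best $r$ features from both sides, with the same leading constant, by the error of quantizing the input to finitely many lines. As a consequence, $\exp(\Omega(d))$ features are necessary already for a bias-free neuron of norm $O(d^{3/4})$, and the exponent $3/4$ is optimal. This holds for all isotropic log-concave inputs, for sub-Gaussian inputs, under a Poincar\'e inequality, and for i.i.d.\ coordinates with only two moments. For all of these, the optimal error on a random unit-norm neuron is asymptotic to $(18\pi^3)^{-1/2}(\log(d/\log r)/\log r)^{3/2}$ whenever $r$ is superpolynomial and subexponential in $d$. We give necessary and sufficient conditions on the input distribution, both for this formula and for the exponential lower bound on the average error.
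\end{abstract}

\section{Introduction}

Many guarantees for wide neural networks are proved by comparing the network to a predictor $\sum_{i=1}^r u_if_i(x)$, in which the features $f_i$ are drawn without looking at the labels \cite{RR}. Such a guarantee covers only the targets that these features can approximate. Yehudai and Shamir \cite[Theorems 4.1 and 4.2]{YS} showed that this excludes even one neuron. For standard Gaussian $x$ and any distribution over features of norm at most $e^{cd}$, there are $w^*,b^*$ with $\norm{w^*}=d^3$ and $|b^*|\le 6d^4+1$ such that, with probability $1-re^{-\Omega(d)}$, approximating $[\inner{w^*,x}+b^*]_+$ to squared error $1/50$ forces $r\max_i|u_i|\ge e^{\Omega(d)}$.

This result and its refinements \cite{KMS,WL} rely on Fourier analysis in Gaussian space or on the sphere. They leave open which property of the inputs is responsible for the difficulty. Some property is needed: if the inputs lie on $N$ lines through the origin, then $2N$ features represent every bias-free neuron exactly.

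In this paper we show that being close to few lines is the only way to avoid the exponential lower bound. Let $x\sim\mu$ be scaled so that $\E\norm{x}^2=d$. For a tuple $f=(f_1,\dots,f_r)$ in $L^2(\mu)$, define
\[
\err(w,f)=\min_{u\in\reals^r}\E_x\Big(\sum_{i=1}^r u_if_i(x)-[\inner{w,x}]_+\Big)^2,
\qquad
\Ecal_\mu(r)=\inf_f\ \E_w\err(w,f),
\]
where $w$ is uniform on the unit sphere in the second formula. We compare $\Ecal_\mu$ with the \emph{quantization error}
\[
Q_\mu(N)=\inf_{\mathcal L}\ \frac1d\,\E_x\frac{\dist(x,\mathcal L)^3}{\norm{x}}\ \in[0,1],
\]
where $\mathcal L$ ranges over unions of at most $N$ lines through the origin, and $0/0=0$. Put
\[
G(d,r)=c_*\left(\frac{\log(d/\log r)}{\log r}\right)^{3/2},\qquad c_*=\frac1{\sqrt{18\pi^3}}.
\]
Our main result (Theorem \ref{thm:main}) is that for every $\epsilon>0$ there is $\beta>0$ such that, for \emph{every} $\mu$,
\[
Q_\mu(e^{\epsilon d})-\epsilon~\le~\frac{\Ecal_\mu(r)}{G(d,r)}~\le~Q_\mu(r^\beta)+\epsilon
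\qquad\text{whenever}\quad d^{1/\beta}\le r\le e^{\beta d}.
\]
The lower bound also holds for a single target, with high probability over the features.

In Section \ref{sec:limits} we draw the consequences. If $Q_\mu(e^{\alpha d})\ge\alpha$ for a constant $\alpha>0$, then the theorem of \cite{YS} holds for $\mu$ with $\norm{w^*}=O(d^{3/4})$, without a bias, and without any bound on the features or coefficients. No smaller order of the norm is possible in the setting of \cite{YS}, whatever the bias. Moreover, $\Ecal_\mu(r)$ is asymptotic to $G(d,r)$ throughout the superpolynomial, subexponential range if and only if $Q_\mu(N)\to1$ for all subexponential $N$. We verify this condition for several large families of distributions, which need not have any symmetry, a density, or more than two moments. Finally, for $r\ge2^d$ we determine $\Ecal_\mu(r)$ up to universal constants for all isotropic log-concave $\mu$.

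\subsection*{Related Work}

\textbf{Lower Bounds for a Single Neuron.} Kamath, Montasser and Srebro \cite{KMS} removed the dependence on $\max_i|u_i|$ from \cite{YS}, for Gaussian inputs and biased neurons. The work closest to ours is by Wu and Long \cite{WL}. They identify the optimal average error with the eigenvalue tail of a kernel. For uniform inputs on the sphere they deduce a lower bound $\mathrm{poly}(1/d)\,r^{-3/(d-1)}$ for bias-free neurons. In that case the eigenvalues are explicit \cite{Bach}, so for rotation-invariant inputs the value $G(d,r)$, and with it the exponent $3/4$ for the average error, can also be computed from their formula. Our contribution is to estimate the tail when the eigenfunctions are unknown, and to characterize the inputs for which it has this size. Siegel and Xu \cite{SX} obtain sharp rates in $r$ for Kolmogorov widths, with constants that depend on $d$.

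\textbf{Polynomially Many Features.} For $r=d^{O(1)}$, random feature and kernel models are known to behave like polynomials of bounded degree, on the sphere \cite{GMMM} and under hypercontractivity and spectral assumptions \cite{MMM}. Barriers of this type for particular kernels and more general data appear in \cite{DWY,KRM}. Here the features are arbitrary, and the relevant degree may be proportional to $d$.

\textbf{Techniques.} Bounding dimension through near-orthogonality goes back at least to Barron \cite{Barron}. Our Lemma \ref{lem:corr} is an integral form of the argument in \cite{HSSV,Hsu}. We use Hermite expansions in the weights as in \cite{DFS}. Decompositions of a measure into a low-entropy mixture of simpler measures were studied in \cite{Eldan,EM}. Ours is a reading of the classical optimality conditions for the rate-distortion problem \cite{Csiszar} and for mixture likelihoods \cite{Lindsay}, combined with rejection sampling as in \cite{HJMR}. Only the statements about log-concave inputs use deep external results, namely Guan's bound \cite{Guan} and the slicing theorem of Klartag and Lehec \cite{KL}.

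\subsection*{Notation}

Throughout, $d\ge2$, and an \emph{input distribution} is a Borel probability measure $\mu$ on $\reals^d$ with $\E\norm{x}^2=d$. Features lie in $L^2(\mu)$, and random features are jointly measurable in $x$ and in their randomness. Non-integer arguments of $\Ecal_\mu$ and $Q_\mu$ are rounded down. Both functions are non-increasing. We write $[t]_+=\max\{0,t\}$, and reserve $g\sim N(0,I_d)$ and $\zeta\sim N(0,1)$ for Gaussians independent of everything else. A random vector $y$ is \emph{$L$-sub-Gaussian} if $\E e^{\inner{v,y}}\le e^{L^2\norm{v}^2/2}$ for all $v$. For unit vectors, $s(z,\theta)=\sqrt{1-\inner{z,\theta}^2}$. Unless stated otherwise, $c,C$ are positive universal constants that may change between occurrences.

\section{Analysis of a Neuron with Random Weights}\label{sec:prelim}

\subsection{Moving the Gaussian to the Weights}

Since the inputs are arbitrary, we expand the neuron as a function of its weights. Define
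\[
\nu(dx)=\frac{\norm{x}^2}{d}\,\mu(dx),\qquad z=\frac{x}{\norm{x}},\qquad \sigma_w(z)=[\inner{w,z}]_+ .
\]
Then $\nu$ is a probability measure, and
\begin{equation}\label{eq:Q}
Q_\mu(N)=\inf_{\norm{\theta_1}=\dots=\norm{\theta_N}=1}\ \E_\nu\min_i s(z,\theta_i)^3 .
\end{equation}
We may assume $f_i(0)=0$, since this change can only decrease the error. On such functions, $f_i\mapsto\sqrt d\,f_i/\norm{x}$ is an isometry onto $L^2(\nu)$. Let $V$ be the span of the images of the features. As $\E\norm{g}^2=d$ and $\norm{g}$ is independent of $g/\norm{g}$, homogeneity gives, for unit $w$,
\begin{equation}\label{eq:reduce}
\err(w,f)=d\cdot\dist_{L^2(\nu)}(\sigma_w,V)^2=\E\Big[\dist_{L^2(\nu)}(\sigma_g,V)^2\ \Big|\ \frac{g}{\norm{g}}=w\Big].
\end{equation}
In particular, $\Ecal_\mu(r)$ is the infimum of $\E_g\dist_{L^2(\nu)}(\sigma_g,V)^2$ over subspaces $V$ of dimension at most $r$.

Let $h_j$ be the orthonormal Hermite polynomials. Recall that for unit vectors $v,v'$,
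\begin{equation}\label{eq:mehler}
\E_g\,h_j(\inner{g,v})h_l(\inner{g,v'})=\ind_{j=l}\,\inner{v,v'}^j .
\end{equation}
Write $[\zeta]_+=\sum_j\hat\sigma_jh_j(\zeta)$ and $\tau_k=\sum_{j\ge k}\hat\sigma_j^2$, so that $\tau_k\le\tau_0=1/2$. A standard computation, repeated in Appendix \ref{app:hermite}, gives
\begin{equation}\label{eq:tau}
\tau_k>0\quad\text{for all }k,\qquad \lim_{k\to\infty}k^{3/2}\tau_k=c_* .
\end{equation}

\subsection{Warm up: Polynomial Features}

Truncating the expansion gives the benchmark for the rest of the paper.

\begin{proposition}\label{prop:poly}
Let $k\ge1$ and $r=\binom{d+k-1}{k-1}$. Every input distribution satisfies $\Ecal_\mu(r)\le\tau_k$. If $\mu=N(0,I_d)$, then the $r$ monomials of degree less than $k$ approximate every neuron $[\inner{w,x}+b]_+$ with squared error at most $C\norm{w}^2k^{-3/2}$.
\end{proposition}

The proof is in Appendix \ref{app:hermite}. Thus, if $\norm{w}=o(d^{3/4})$, then degree $o(d)$ and $e^{o(d)}$ features achieve any fixed error. This holds for every direction and bias when the inputs are Gaussian, and on average over bias-free neurons for all other inputs.

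\section{Quantization Governs the Error of Random Features}\label{sec:main}

We now state our main theorem.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $\beta\in(0,1/e)$ such that the following holds for every $d\ge2$, every input distribution $\mu$, and every integer $r$ with $d^{1/\beta}\le r\le e^{\beta d}$.
\begin{enumerate}
\item $\big(Q_\mu(e^{\epsilon d})-\epsilon\big)\,G(d,r)~\le~\Ecal_\mu(r)~\le~\big(Q_\mu(r^\beta)+\epsilon\big)\,G(d,r)$.
\item For every distribution over tuples $f=(f_1,\dots,f_r)$ there is a unit vector $w^*$ such that, with probability at least $1-r^{-\beta}$ over $f$,
\[
\err(w^*,f)~\ge~\big(Q_\mu(e^{\epsilon d})-\epsilon\big)\,G(d,r).
\]
\end{enumerate}
\end{theorem}

The proof has four steps. We first write $\nu$ as a mixture of measures, each of which is sub-Gaussian around its own center. We then remove from the neuron its part of degree less than $k$ in the directions orthogonal to the center. What remains has second moment close to $s^3\tau_k$, where $s$ is the sine of the angle between the input and the center. This is the source of the cube in $Q_\mu$. In the third step we use sub-Gaussianity to show that the remainder is almost orthogonal to any space of dimension well below $(cd/k)^k$. The removed part can be approximated in dimension about $(Cd/k)^k$. These two dimensions have asymptotically the same logarithm when $k/d$ is small, so the last step yields matching constants.

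\subsubsection*{Step 1: Every Distribution is a Mixture of Sub-Gaussian Pieces}

Let $\mathbb B$ be the closed unit ball. For $m\in\mathbb B$ set $\theta_m=m/\norm{m}$, with $\theta_0=e_1$.

\begin{proposition}\label{prop:mix}
For every $\lambda>0$ there is a probability measure $\omega$ on $\mathbb B$ and a decomposition $\nu=\int\nu_m\,\omega(dm)$ into probability measures, with $e^{-2\lambda}\le d\nu_m/d\nu\le e^{2\lambda}$, such that:
\begin{enumerate}
\item For $\omega$-almost every $m$, the vector $z-m$ is $\lambda^{-1/2}$-sub-Gaussian under $\nu_m$.
\item For every integer $N\ge1$, $\ \int\E_{\nu_m}s(z,\theta_m)^3\,\omega(dm)\ge Q_\mu(N)-\exp(-Ne^{-2\lambda})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a probability measure $\omega$ on $\mathbb B$, let $Z_\omega(z)=\int e^{-\lambda\norm{z-m}^2/2}\,\omega(dm)\in[e^{-2\lambda},1]$. By bounded convergence, $\E_\nu\log Z_\omega(z)$ is weakly continuous in $\omega$. By compactness it has a maximizer $\omega$. For $m\in\reals^d$ put
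\[
q(m,z)=\frac{e^{-\lambda\norm{z-m}^2/2}}{Z_\omega(z)},\qquad D(m)=\E_\nu\,q(m,z).
\]
For $m\in\mathbb B$, the derivative of the objective along $(1-a)\omega+a\delta_m$ at $a=0$ is $D(m)-1$. Hence $D\le1$ on $\mathbb B$. Projecting $m$ onto $\mathbb B$ does not increase its distance to any unit vector, so $D\le1$ on all of $\reals^d$.

Since $\int q(m,z)\,\omega(dm)=1$ for every $z$, we have $\int D\,d\omega=1$, and therefore $D=1$ almost everywhere with respect to $\omega$. For such $m$, the measure $\nu_m(dx)=q(m,z)\nu(dx)$ is a probability measure, and these measures average to $\nu$. Expanding the square gives, for every $v\in\reals^d$,
\[
1\ge D(m+v/\lambda)=e^{-\norm{v}^2/(2\lambda)}\,\E_{\nu_m}e^{\inner{v,z-m}},
\]
which is item 1.

For item 2, draw $m_1,\dots,m_N$ independently from $\omega$, and independently of $x\sim\nu$. Accept each $m_i$ independently with probability $e^{-2\lambda}q(m_i,z)\le1$. Given $x$, no index is accepted with probability $(1-e^{-2\lambda})^N$. Otherwise the first accepted point has law $q(m,z)\omega(dm)$. Hence
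\[
\E\min_is(z,\theta_{m_i})^3\le\int\E_{\nu_m}s(z,\theta_m)^3\,\omega(dm)+\exp(-Ne^{-2\lambda}).
\]
By \eqref{eq:Q}, the left side is at least $Q_\mu(N)$.
\end{proof}

\subsubsection*{Step 2: Expanding the Neuron Around a Line}

Fix a unit vector $\theta$ and an integer $k\ge1$. Write $z=t\theta+sv$, where $s=s(z,\theta)$ and $v\perp\theta$ is a unit vector (arbitrary if $s=0$). The addition formula for Hermite polynomials gives the following expansion, whose terms are orthogonal as functions of $g$:
\begin{equation}\label{eq:split}
\sigma_g(z)=\sum_{j\ge0}\sum_{l=0}^j\hat\sigma_j\binom jl^{1/2}t^{j-l}s^l\,h_{j-l}(\inner{g,\theta})\,h_l(\inner{g,v}).
\end{equation}
Let $\psi^\theta_g(z)$ be the sum of the terms with $l\ge k$. Explicitly,
\[
\psi_g^\theta(z)=\sigma_g(z)-\sum_{l<k}h_l(\inner{g,v})\,\E_\zeta\big([t\inner{g,\theta}+s\zeta]_+\,h_l(\zeta)\big),
\]
which is measurable in $(g,\theta,z)$. Define
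\[
T_k(s)=\sum_{j\ge k}\hat\sigma_j^2\,\Pr\big(\mathrm{Bin}(j,s^2)\ge k\big).
\]
This function is continuous and non-decreasing on $[0,1]$, with $T_k(0)=0$ and $T_k(1)=\tau_k$.

\begin{proposition}\label{prop:psi}
Let $z=t\theta+sv$ and $z'=t'\theta+s'v'$ be unit vectors, decomposed as above. Then:
\begin{enumerate}
\item $\E_g\,\sigma_g(z)\psi^\theta_g(z)=\E_g\,\psi^\theta_g(z)^2=T_k(s)$.
\item $|\E_g\,\psi^\theta_g(z)\psi^\theta_g(z')|\le\tau_k|\inner{v,v'}|^k$.
\item The numbers $\xi_k:=\sup_{0\le s\le1}|T_k(s)/\tau_k-s^3|$ tend to $0$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 is Parseval's identity in \eqref{eq:split}. For item 2, group the terms as $\psi_g^\theta(z)=\sum_{l\ge k}B_l\,h_l(\inner{g,v})$. Here $B_l$ is a function of $\inner{g,\theta}$, and $\sum_l\E B_l^2=T_k(s)\le\tau_k$. Define $B_l'$ in the same way for $z'$. Since $\inner{g,\theta}$ is independent of $(\inner{g,v},\inner{g,v'})$, \eqref{eq:mehler} shows that the correlation equals $\sum_{l\ge k}\E[B_lB_l']\inner{v,v'}^l$. Now apply the Cauchy--Schwarz inequality.

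For item 3, fix $s>0$, and let $J\ge k$ be the time of the $k$-th success in independent trials with success probability $s^2$. Then $T_k(s)=\E\,\tau_J$. As $k\to\infty$ we have $J/k\to s^{-2}$ in probability, so $\tau_J/\tau_k\to s^3$ in probability by \eqref{eq:tau}. This ratio is at most $1$, and hence $T_k(s)/\tau_k\to s^3$. The same limit holds at $s=0$. Monotone functions on $[0,1]$ that converge pointwise to a continuous function converge uniformly.
\end{proof}

The expansion already gives the upper bound.

\begin{proposition}\label{prop:upper}
For all integers $N,k\ge1$, $\ \Ecal_\mu\big(Nk^2\binom{d+k}{k}\big)\le\tau_k\big(Q_\mu(N)+\xi_k\big)+\tau_{k^2}$.
\end{proposition}

\begin{proof}
Given unit vectors $\theta_1,\dots,\theta_N$, partition the sphere into cells according to the first index minimizing $s(z,\theta_i)$. On the $i$-th cell, use \eqref{eq:split} with $\theta=\theta_i$, and keep the terms with $l<k$ and $j<k^2$. The discarded terms have total second moment at most $T_k(s)+\tau_{k^2}\le\tau_k(s^3+\xi_k)+\tau_{k^2}$.

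Let $y=sv$. Only the powers $l,l-2,\dots$ occur in $h_l$, and $s^2=\norm{y}^2$. So for fixed $g$, the function $s^lh_l(\inner{g,v})$ is a polynomial of degree at most $l$ in $y$. The retained sum is thus a linear combination of products of a cell indicator, a power $t^a$ with $0\le a<k^2$, and a monomial in $y$ of degree less than $k$. These products do not depend on $g$, and there are at most $Nk^2\binom{d+k}{k}$ of them. Integrate over $\nu$ and use \eqref{eq:Q} and \eqref{eq:reduce}.
\end{proof}

\subsubsection*{Step 3: The Remainder is Nearly Orthogonal to the Features}

\begin{lemma}\label{lem:corr}
Let $\nu'$ be a probability measure, let $\Psi_g(x)$ be square integrable in $(g,x)$ for $x\sim\nu'$, and put $K(x,x')=\E_g\Psi_g(x)\Psi_g(x')$. Every orthogonal projection $\Pi$ of rank at most $r$ on $L^2(\nu')$ satisfies
\[
\E_g\norm{\Pi\Psi_g}^2\le\sqrt r\,\norm{K}_{L^2(\nu'\otimes\nu')} .
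\]
\end{lemma}

\begin{proof}
Let $(\phi_i)$ be an orthonormal basis of the range. The left side equals $\inner{K,\sum_i\phi_i\otimes\phi_i}$, and the functions $\phi_i\otimes\phi_i$ are orthonormal.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $r,k\ge1$ be integers, $\lambda>0$ and $\eta,\delta\in(0,1)$. Take the decomposition of Proposition \ref{prop:mix}, write $s=s(z,\theta_m)$, and set
\[
A=\int\E_{\nu_m}\big[\ind_{s\ge\eta}\,T_k(s)\big]\,\omega(dm),\qquad
\Delta=\left(2r\Big(\frac{2k}{\eta^2\lambda}\Big)^k\right)^{1/4}.
\]
Then $\Ecal_\mu(r)\ge A-\Delta$. Moreover, for every distribution over $r$-tuples $f$ there is a unit vector $w^*$ such that $\err(w^*,f)\ge A-\Delta/\delta$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Fix $f$, and let $V$ be as in \eqref{eq:reduce}. Fix also $m$ satisfying item 1 of Proposition \ref{prop:mix}. We work in $L^2(\nu_m)$, which contains $V$. Let $\Pi$ be the orthogonal projection onto $V$ in this space, and let $\Psi_g=\ind_{s\ge\eta}\,\psi_g^{\theta_m}$.

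For a fixed unit vector $v'\perp\theta_m$ we have $s\inner{v,v'}=\inner{z-m,v'}$, because $m$ is a multiple of $\theta_m$. By sub-Gaussianity, this variable exceeds $a$ in absolute value with probability at most $2e^{-\lambda a^2/2}$. Integrating the tail gives
\[
\E_{\nu_m}\big[\ind_{s\ge\eta}\inner{v,v'}^{2k}\big]\le\eta^{-2k}\cdot2\,k!\,(2/\lambda)^k\le\Delta^4/r .
\]
By item 2 of Proposition \ref{prop:psi}, the kernel of $\Psi$ therefore has squared norm at most $\tau_k^2\Delta^4/r$. Lemma \ref{lem:corr} gives $\E_g\norm{\Pi\Psi_g}^2\le\tau_k\Delta^2\le\Delta^2/2$. Since $\E_g\norm{\sigma_g}^2=1/2$, we obtain
\begin{equation}\label{eq:small}
\E_g\big[2\norm{\sigma_g}\,\norm{\Pi\Psi_g}\big]\le\Delta .
\end{equation}
On the other hand, for every $g$,
\begin{equation}\label{eq:dual}
\norm{(I-\Pi)\sigma_g}^2\ge2\inner{(I-\Pi)\sigma_g,\Psi_g}-\norm{\Psi_g}^2
\ge\Big(2\inner{\sigma_g,\Psi_g}-\norm{\Psi_g}^2\Big)-2\norm{\sigma_g}\,\norm{\Pi\Psi_g}.
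\end{equation}
The expression in parentheses does not depend on $f$. By item 1 of Proposition \ref{prop:psi}, its mean over $g$ is $\E_{\nu_m}[\ind_{s\ge\eta}T_k(s)]$.

Allowing the approximant to depend on $m$ can only reduce the error, so
\[
\dist_{L^2(\nu)}(\sigma_g,V)^2\ge\int\dist_{L^2(\nu_m)}(\sigma_g,V)^2\,\omega(dm).
\]
Integrate \eqref{eq:dual} over $m$ and over $\norm{g}$, keeping $w=g/\norm{g}$ fixed. (The projections depend measurably on $m$ and $f$, by Gram--Schmidt.) By \eqref{eq:reduce}, for all $w$ outside a null set that does not depend on $f$,
\[
\err(w,f)\ge a(w)-b(w,f),
\]
where $a$ and $b$ come from the two terms on the right of \eqref{eq:dual}. We have $\E_wa(w)=A$ and $b\ge0$, and \eqref{eq:small} gives $\E_wb(w,f)\le\Delta$ for every $f$. This proves the first claim.

If $f$ is random, the function $a(w)-\E_fb(w,f)/\delta$ has mean at least $A-\Delta/\delta$. Choose $w^*$ outside the null set at which it is at least this large. By Markov's inequality, $b(w^*,f)\le\E_fb(w^*,f)/\delta$ with probability at least $1-\delta$, and the second claim follows.
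\end{proof}

\subsubsection*{Step 4: Combining the Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\epsilon$ and let $\gamma=\epsilon/4$. In this proof, $o(1)$ denotes a quantity that tends to $0$ as $\beta\to0$, uniformly over the admissible $d,r,\mu$. Set
\[
p=\log r,\qquad\Lambda=\log(d/p),\qquad\kappa=p/\Lambda,\qquad G=G(d,r)=c_*\kappa^{-3/2}.
\]
For small $\beta$ we have $p\ge1$ and $\log(1/\beta)\le\Lambda\le\log d$, so $d\ge p\ge\kappa\ge1/\beta$. Also $\log(d/\kappa)=\Lambda+\log\Lambda$. Hence, if $b,D>0$ depend only on $\epsilon$ and $k=(b+o(1))\kappa$, then
\begin{equation}\label{eq:asym}
(Dd/k)^k=r^{\,b+o(1)},\qquad\tau_k=\big(b^{-3/2}+o(1)\big)G .
\end{equation}

For the upper bound, take $k=\lfloor(1-\gamma)\kappa\rfloor$ and $N=\lfloor r^\beta\rfloor$. By \eqref{eq:asym},
\[
Nk^2\binom{d+k}{k}\le r^\beta p^2(2ed/k)^k=r^{1-\gamma+o(1)}\le r
\]
for small $\beta$. Proposition \ref{prop:upper} gives $\Ecal_\mu(r)/G\le(1-\gamma)^{-3/2}Q_\mu(r^\beta)+o(1)$. Since $(1-\gamma)^{-3/2}\le1+3\gamma$ and $Q_\mu\le1$, this is at most $Q_\mu(r^\beta)+\epsilon$ for small $\beta$.

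For the two lower bounds, apply Proposition \ref{prop:lower} with
\[
k=\lceil(1+\gamma)\kappa\rceil,\qquad\lambda=\gamma d,\qquad\eta=\gamma,\qquad\delta=r^{-\beta}.
\]
By \eqref{eq:asym}, $\Delta/\delta=r^{-\gamma/4+o(1)}$. This is $o(1)\cdot G$, because $G\ge c_*(\log r)^{-3/2}$. Next, $\ind_{s\ge\gamma}T_k(s)\ge\tau_k(s^3-\gamma^3-\xi_k)$. Use item 2 of Proposition \ref{prop:mix} with $N=\lfloor e^{\epsilon d}\rfloor$, for which $\exp(-Ne^{-2\lambda})=o(1)$. We get
\[
\frac{A-\Delta/\delta}{G}\ge(1+\gamma)^{-3/2}\big(Q_\mu(e^{\epsilon d})-\gamma^3\big)-o(1)\ge Q_\mu(e^{\epsilon d})-2\gamma-o(1).
\]
Since $2\gamma<\epsilon$, both lower bounds follow for small $\beta$.
\end{proof}

\section{Limitations of Random Features Beyond Gaussian Inputs}\label{sec:limits}

To apply Theorem \ref{thm:main} we need lower bounds on $Q_\mu$. We say that $\mu$ has \emph{Poincar\'e constant} at most $\rho$ if $\Var_\mu F\le\rho\,\E_\mu\norm{\nabla F}^2$ for all smooth Lipschitz functions $F$. \emph{Isotropic} means centered with identity covariance.

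\begin{proposition}\label{prop:examples}
Let $x\sim\mu$, let $N\ge1$, and put $\ell=\log(2N)/d$.
\begin{enumerate}
\item If $x=x'+x''$ on some probability space, where $x'$ is $L$-sub-Gaussian, then $Q_\mu(N)\ge1-12L^2\ell-3\E\norm{x''}^2/d$. No independence is assumed.
\item If $\mu$ is isotropic and log-concave, then $Q_\mu(N)\ge1-C\sqrt\ell$.
\item If $\mu$ is centered and has Poincar\'e constant at most $\rho$, then $Q_\mu(N)\ge1-C(\rho\ell)^{1/3}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:examples}. Item 1 covers i.i.d.\ coordinates from any fixed law with mean $0$ and variance $1$. Indeed, let $x'_i$ be $x_i\ind_{|x_i|\le L}$ minus its mean. Then $x'$ is $L$-sub-Gaussian by Hoeffding's lemma, and $\E\norm{x''}^2/d\le\E[x_1^2\ind_{|x_1|>L}]$, which tends to $0$ as $L\to\infty$.

\subsection{Exponentially Many Features at the Optimal Norm}

\begin{theorem}\label{thm:exp}
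For every $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha$, such that the following holds for all $d\ge C$ and every input distribution $\mu$.
\begin{enumerate}
\item Suppose that $Q_\mu(e^{\alpha d})\ge\alpha$. Then $\Ecal_\mu(e^{cd})\ge c\,d^{-3/2}$. Moreover, for every distribution over tuples of $r\le e^{cd}$ features, there is $w^*$ with $\norm{w^*}=Cd^{3/4}$ such that, with probability at least $1-e^{-cd}$,
\[
\E_x\Big(\sum_{i=1}^ru_if_i(x)-[\inner{w^*,x}]_+\Big)^2\ge1\qquad\text{for all }u\in\reals^r .
\]
\item Conversely, if $\Ecal_\mu(e^{\alpha d})\ge\alpha\,d^{-3/2}$, then $Q_\mu(e^{cd})\ge c$.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:examples}, item 1 applies with universal constants to all isotropic log-concave distributions. In the other examples, the constants depend only on $L$, on $\rho$, or on the law of a coordinate. By homogeneity the conclusion persists for all larger norms, so it contains Theorem 4.2 of \cite{YS}. Proposition \ref{prop:poly} shows that it fails for norms $o(d^{3/4})$.

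\begin{proof}
For item 1, take $\beta$ from Theorem \ref{thm:main} with $\epsilon=\alpha/2$, and let $r_0=\lfloor e^{\beta d}\rfloor$. For large $d$ we have $r_0\ge e^{\beta d/2}\ge d^{1/\beta}$. Also $G(d,r_0)\ge c_*d^{-3/2}$ and $Q_\mu(e^{\epsilon d})-\epsilon\ge\alpha/2$. Hence $\Ecal_\mu(r_0)\ge\frac12\alpha c_*d^{-3/2}$. Given $r\le r_0$ random features, add zero functions to reach $r_0$. The same bound then holds for some unit vector, with probability at least $1-e^{-\beta^2d/2}$. Multiplying this vector by $Cd^{3/4}$ multiplies the error by $C^2d^{3/2}$.

For item 2, choose $\gamma=\gamma(\alpha)>0$ so that $k=\lfloor\gamma d\rfloor$ satisfies $k^2\binom{d+k}{k}\le e^{\alpha d/2}$ for large $d$. Proposition \ref{prop:upper} and \eqref{eq:tau} give $\alpha\le c_*\gamma^{-3/2}Q_\mu(e^{\alpha d/2})+o(1)$ as $d\to\infty$, uniformly in $\mu$.
\end{proof}

\begin{remark}
If both $\mu$ and the law of the features are rotation invariant, then the law of $\err(w,f)$ depends only on $\norm{w}$. Item 1 then holds for every $w^*$ of the stated norm. This includes the features $f_i(Wx)$ of \cite[Theorem 4.1]{YS}. For general $\mu$, taking the features to be a kernel evaluated at the training inputs gives an exponential lower bound on the sample size of kernel methods. Note also that the target has no bias, as in the guarantees for gradient methods in \cite{Sol,YS20}.
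\end{remark}

\subsection{Which Inputs Have the Gaussian Error}

Call a sequence $(\mu_d)$ of input distributions on $\reals^d$ \emph{incompressible} if $Q_{\mu_d}(N_d)\to1$ whenever $\log N_d=o(d)$. By Proposition \ref{prop:examples}, this includes isotropic log-concave distributions, $O(1)$-sub-Gaussian distributions, centered distributions with bounded Poincar\'e constant, and i.i.d.\ coordinates from a fixed law with mean $0$ and variance $1$.

\begin{theorem}\label{thm:univ}
A sequence $(\mu_d)$ is incompressible if and only if
\[
\Ecal_{\mu_d}(r_d)=\frac{1+o(1)}{\sqrt{18\pi^3}}\left(\frac{\log(d/\log r_d)}{\log r_d}\right)^{3/2}
\]
for every sequence of integers $r_d$ with $\log r_d/\log d\to\infty$ and $\log r_d=o(d)$. In that case also $\Ecal_{\mu_d}(r_d)\to\tau_k$ whenever $k\ge1$ is fixed, $r_d/d^{k-1}\to\infty$ and $r_d/d^k\to0$.
\end{theorem}

\begin{proof}
Suppose the sequence is incompressible. Then $\liminf_dQ_{\mu_d}(e^{\epsilon d})\to1$ as $\epsilon\to0$. Otherwise, there would be $d_1<d_2<\cdots$ with $Q_{\mu_{d_j}}(e^{d_j/j})$ bounded away from $1$, contrary to the definition. The formula now follows from Theorem \ref{thm:main} and $Q_\mu\le1$.

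Conversely, assume the formula, and let $\log N_d=o(d)$. The sequence $r_d=\lceil\exp\sqrt{d\log(dN_d)}\,\rceil$ is admissible, and for each $\beta>0$ it eventually satisfies $r_d^\beta\ge N_d$. The upper bound of Theorem \ref{thm:main} gives $1\le\liminf_dQ_{\mu_d}(N_d)+\epsilon$ for every $\epsilon>0$.

For the last claim, Proposition \ref{prop:poly} gives $\Ecal_{\mu_d}(r_d)\le\tau_k$ for large $d$. Apply Proposition \ref{prop:lower} with $\eta=1/2$ and $\lambda=(d\,r_d^{1/k})^{1/2}$. Then $\lambda\to\infty$, $\lambda=o(d)$ and $\Delta\to0$. Item 2 of Proposition \ref{prop:mix} with $N=\lceil e^{3\lambda}\rceil$ shows that $s(z,\theta_m)\to1$ in probability. Since $T_k$ is continuous, $A\to T_k(1)=\tau_k$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also gives exact constants for compressible inputs. Fix $a\in[0,1)$ and consider the Gaussian mixture $x=\sqrt{ad}\,\theta+\sqrt{1-a}\,g$, where $\theta$ is a random unit vector with $d^{O(1)}$ possible values. Here $\norm{x}^2/d\to1$ in $L^1$. The lines through the centers give $Q_\mu(r_d^\beta)\le(1-a)^{3/2}+o(1)$. Any $N$ unit vectors satisfy $\E\max_i|\inner{\theta_i,g}|\le\sqrt{2\log(2N)}$, so $Q_\mu(e^{\epsilon d})\ge(1-a)^{3/2}-C\sqrt\epsilon-o(1)$. Hence $\Ecal_\mu(r_d)/G(d,r_d)\to(1-a)^{3/2}$ for all superpolynomial, subexponential $r_d$.
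\end{remark}

\subsection{More than $2^d$ Features}

For completeness, we also treat very large $r$. For inputs with a bounded density, the rate known on the sphere \cite{WL} continues to hold, and its dependence on $d$ can be determined.

\begin{theorem}\label{thm:large}
Every input distribution satisfies $\Ecal_\mu(r)\le Cd^{-3/2}r^{-3/(d-1)}$ for all $r\ge2^d$. If $\mu$ has a density bounded by $B^d$, then $\Ecal_\mu(r)\ge c_B\,d^{-3/2}r^{-3/(d-1)}$ for all $r\ge1$, where $c_B>0$ depends only on $B$. For isotropic log-concave $\mu$, the lower bound holds with a universal constant.
\end{theorem}

The proof is in Appendix \ref{app:large}. Together with item 2 of Theorem \ref{thm:exp}, it shows that item 1 of that theorem applies to every input distribution with density at most $B^d$, with constants depending on $B$. An example is an arbitrary distribution smoothed by Gaussian noise of constant variance per coordinate.

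\begin{remark}
The two sides of Theorem \ref{thm:main} evaluate $Q_\mu$ at different numbers of lines, so they need not agree for every $\mu$. We do not determine the leading constant when $r$ is comparable to an integer power of $d$, or when $\log r$ is comparable to $d$. For general inputs, our upper bounds and the converse statements concern the average over directions of $w^*$. The worst direction may be harder.
\end{remark}

\appendix
\section*{Appendices}

\section{Proofs from Section \ref{sec:prelim}}\label{app:hermite}

Let $\varphi$ be the standard Gaussian density. Integrating by parts twice gives, for $j\ge2$ and $b\in\reals$,
\begin{equation}\label{eq:coef}
\E\big([\zeta+b]_+h_j(\zeta)\big)=\frac{\varphi(b)\,h_{j-2}(-b)}{\sqrt{j(j-1)}} .
\end{equation}
We have $h_n(0)=0$ for odd $n$, and $h_n(0)^2=\binom{n}{n/2}2^{-n}\sim\sqrt{2/(\pi n)}$ for even $n$. Thus $\hat\sigma_j=0$ for odd $j\ge3$, while $\hat\sigma_j^2\sim\frac1{2\pi}\sqrt{2/\pi}\,j^{-5/2}$ for even $j$. The sum of $j^{-5/2}$ over even $j\ge k$ is asymptotic to $\frac13k^{-3/2}$. This proves \eqref{eq:tau}.

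\begin{proof}[Proof of Proposition \ref{prop:poly}]
For fixed $g$, the function $\sum_{j<k}\hat\sigma_jh_j(\inner{g,z})$ is a polynomial of degree less than $k$ in $z$. For fixed $z$, its mean squared distance from $\sigma_g(z)$ is $\tau_k$. The first claim follows from \eqref{eq:reduce}.

For the second, we may assume $\norm{w}=1$. Fourier inversion and Stirling's formula give
\[
\sqrt{n!}\,|\varphi(b)h_n(b)|=|\varphi^{(n)}(b)|\le\frac{\E|\zeta|^n}{\sqrt{2\pi}}\le C\sqrt{n!}\,(n+1)^{-1/4}.
\]
So the square of \eqref{eq:coef} is at most $Cj^{-5/2}$, uniformly in $b$. The coefficient with $j=1$ lies in $[0,1]$. Now truncate the Hermite expansion in $\inner{w,x}$ below degree $k$.
\end{proof}

\section{Lower Bounds on the Quantization Error}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
We may take $N$ to be an integer. Fix unit vectors $\theta_1,\dots,\theta_N$, and let $H(x)=\max_i|\inner{\theta_i,x}|$. This is a $1$-Lipschitz seminorm. Since $(1-t^2)^{3/2}\ge1-\frac32t^2$,
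\begin{equation}\label{eq:H}
\E_\nu\min_is(z,\theta_i)^3\ge1-\frac3{2d}\,\E_\mu H(x)^2 .
\end{equation}

\emph{Item 1.} For each $i$,
\[
\E\exp\Big(\frac{\inner{\theta_i,x'}^2}{4L^2}\Big)=\E\exp\Big(\frac{\zeta\inner{\theta_i,x'}}{\sqrt2L}\Big)\le\E e^{\zeta^2/4}=\sqrt2 .
\]
Summing over $i$ and using Jensen's inequality gives $\E H(x')^2\le4L^2\log(2N)$. Substitute $H(x)^2\le2H(x')^2+2\norm{x''}^2$ into \eqref{eq:H}.

\emph{Item 2.} For $t>0$, let $a_t$ and $A_t$ be the conditional mean and covariance of $x$ given $tx+\sqrt t\,g$. The conditional law is proportional to $e^{\inner{y,x}-t\norm{x}^2/2}\mu(dx)$, where $y$ is the observed vector. We use the following facts about isotropic log-concave $\mu$, from \cite[Eqs.~(9)--(11) and Lemma 2.3]{KL}:
\begin{itemize}
\item For every $y\in\reals^d$, the measure above has covariance at most $I/t$.
\item $\E\norm{a_t}^2=\int_0^t\E\tr(A_{t'}^2)\,dt'$, and $\E\tr(A_{t'}^2)\le Cd$ for all $t'>0$. The last inequality is Guan's bound \cite{Guan}.
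\end{itemize}
By the first fact, the logarithm of the conditional Laplace transform of $x-a_t$ has Hessian at most $I/t$ everywhere. It vanishes at the origin together with its gradient. So $x-a_t$ is $t^{-1/2}$-sub-Gaussian. By the second fact, $\E\norm{a_t}^2\le Ctd$. Apply item 1 with $x''=a_t$ and $t=\sqrt\ell$.

\emph{Item 3.} We apply the Poincar\'e inequality to a smoothed convex projection, whose Jacobian is controlled by its divergence as in shape-restricted regression \cite{MW}. Let $\tilde g=\sqrt\rho\,g$ and $M=\sqrt{2\rho\log(2N)}$, so that $\E H(\tilde g)\le M$. For $R>0$, let $P$ be the nearest-point map onto $\mathcal K=\mathrm{conv}\{\pm R\theta_i\}$, and put $\phi(x)=\E_{\tilde g}P(x+\tilde g)$.

The map $P$ is $1$-Lipschitz. It is the gradient of the convex function $y\mapsto\max_{q\in\mathcal K}(\inner{y,q}-\norm{q}^2/2)$, where the maximum is attained at $q=P(y)$. Hence $\phi$ is smooth, and its Jacobian $D\phi$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives
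\[
\rho\,\norm{D\phi(x)}_F^2\le\rho\tr D\phi(x)=\E_{\tilde g}\inner{\tilde g,P(x+\tilde g)}\le R\,\E H(\tilde g)\le RM .
\]
Applying the Poincar\'e inequality to each coordinate, we get $\E\norm{\phi(x)-\E\phi(x)}^2\le RM$. Since $x$ is centered, it follows that $\E\inner{x,\phi(x)}\le\sqrt{dRM}$.

On the other hand, comparing $P(y)$ with the points $\pm R\theta_i$ in the maximum above shows that $\inner{y,P(y)}\ge RH(y)-R^2/2$. Since $H$ is convex, $\E_{\tilde g}H(x+\tilde g)\ge H(x)$. Therefore
\[
\inner{x,\phi(x)}=\E_{\tilde g}\inner{x+\tilde g,P(x+\tilde g)}-\E_{\tilde g}\inner{\tilde g,P(x+\tilde g)}\ge RH(x)-R^2/2-RM .
\]
Combining the two estimates with $R=(dM)^{1/3}$ gives $\E H(x)\le M+\frac32(dM)^{1/3}$. The Poincar\'e inequality, applied to mollifications of $H$, gives $\Var H(x)\le\rho$. Hence
\[
\frac{\E H(x)^2}{d}\le\frac{\rho+2M^2+\frac92(dM)^{2/3}}{d}\le6\rho\ell+\frac92(2\rho\ell)^{1/3}.
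\]
If $\rho\ell\le1$, the claim follows from \eqref{eq:H}. Otherwise it is trivial.
\end{proof}

With the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}), item 3 gives another route to log-concave inputs, with a weaker exponent than item 2. We do not rely on it.

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

Let $n=d-1$. For a fixed unit vector $z$ and a uniform unit vector $w$, the density of $\inner{w,z}$ is at most $C\sqrt d\,(1-t^2)^{(d-3)/2}$.

\emph{Upper bound.} This density is at most $C\sqrt d\,(1-t^2)^{-1/2}$, and the $j$-th Chebyshev coefficient of $[t]_+$ is $O(j^{-2})$. Truncating the Chebyshev series and using the first equality in \eqref{eq:reduce}, we see that polynomials in $z$ of degree less than $k$ achieve average error at most $Cd^{3/2}k^{-3}$. On the sphere, these polynomials are spanned by the homogeneous ones of degrees $k-1$ and $k-2$. So their dimension is at most $2\binom{n+k-1}{n}$.

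Take the largest $k\ge1$ for which this number is at most $r$. Then
\[
2\le(r/2)^{1/n}<\binom{n+k}{n}^{1/n}\le F(k/n),\qquad\text{where }F(a)=(1+a)(1+1/a)^a .
\]
Since $F(a)\to1$ as $a\to0$, we have $k/n\ge c$. Since $F(a)\le e(1+a)$, it follows that $k\ge c\,n\,r^{1/n}$. This gives the upper bound.

\emph{Lower bound.} A ball of radius $a\sqrt d$ has volume at most $(5a)^d$. Hence $\mu(\norm{x}\le\sqrt d/(10B))\le1/4$. By Markov's inequality, the ball $S=\{\norm{x}\le2\sqrt d\}$ has $\mu(S)\ge3/4$. So $\nu(S)\ge1/(200B^2)$. Moreover, the image of $\nu|_S$ under $x\mapsto z$ is at most $4(10B)^d$ times the uniform measure on the sphere.

Given $V$ of dimension at most $r$, let $\Pi$ be the projection onto $\ind_SV$ in $L^2(\nu)$. Put $\Psi_g=\ind_S\sum_{j\ge k}\hat\sigma_jh_j(\inner{g,z})$. The projection onto Hermite degrees at least $k$ acts on $g$ and $\Pi$ acts on $x$, so they commute. By \eqref{eq:mehler}, the kernel of $\Psi$ is at most $\tau_k|\inner{z,z'}|^k$ in absolute value, and it vanishes outside $S\times S$. Lemma \ref{lem:corr} therefore gives
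\[
\E_g\dist(\sigma_g,V)^2\ge\E_g\norm{(I-\Pi)(\ind_S\sigma_g)}^2\ge\E_g\norm{(I-\Pi)\Psi_g}^2
\ge\tau_k\Big(\nu(S)-\sqrt{4r(10B)^d\,\E_w w_1^{2k}}\Big).
\]
On $[0,\pi/2]$ we have $\cos a\le e^{-a^2/2}$ and $\sin a\le a$. Hence
\[
\E_ww_1^{2k}\le C\sqrt d\int_0^\infty e^{-ka^2}a^{n-1}\,da\le(Cn/k)^{n/2}.
\]
Take $k=\lceil C_B\,n\,r^{2/n}\rceil$, with $C_B$ large enough in terms of $B$. Then the square root above is at most $1/(400B^2)$, for all $n\ge1$. The lower bound follows from \eqref{eq:tau}.

Finally, an isotropic log-concave density $p$ satisfies $p(0)\le C^d$ by the slicing theorem \cite[Eqs.~(5)--(6)]{KL}. It also satisfies $\sup p\le e^dp(0)$ by \cite{Fra}. So $B$ is universal in this case. \qed

\end{document}
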